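\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\mon}{\mathfrak{m}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\RP}{\mathsf{RP}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{NP-Hardness of Learning Monotone Circuits with Queries\\ and of Compressing Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

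\begin{document}
\maketitle

\begin{abstract}
We prove two hardness results for \emph{total} monotone functions.
\begin{enumerate}
\item Unless $\NP=\RP$, no polynomial-time algorithm with random examples \emph{and membership queries} can learn monotone formulas with $n$ inputs and size $n$ by monotone circuits, even weakly. Under the Randomised Exponential-Time Hypothesis (rETH), this task requires time $2^{2^{\Omega(\sqrt{\log n})}}$, whatever the size of the hypothesis.
\item For every $\eps>0$, the following problem is $\NP$-hard under randomised reductions. Given a monotone circuit of size $M$ and a sampler for a distribution, decide whether the circuit is equivalent to a monotone formula of size $M^{\eps}$, or no monotone circuit of size $M^{1-\eps}$ even weakly approximates it on that distribution.
\end{enumerate}
Cavalar, de Rezende, Gray and Santhanam obtained time lower bounds of $n^{\Omega(\log n)}$ under rETH, for learners without queries and for partial functions. Our main new ingredient is a reduction from 3SAT in which all satisfying assignments give small formulas for the same function, and this function can be evaluated without knowing any of them.
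\end{abstract}

\section{Introduction}

\paragraph{Meta-Complexity.}
Hardness of circuit minimisation is much better understood for partial functions than for total ones. In a typical reduction, the small circuit of the positive case is assembled from an $\NP$ witness. If the function is partial, circuits coming from different witnesses may disagree outside its domain, and the reduction need not know how they behave there. If the function is total, the reduction must specify the value of the small circuit on every input, without knowing the witness.

The inapproximability results of Hirahara~\cite{Hir22} concern partial functions. So do the stronger gaps obtained for monotone circuits by Cavalar, de Rezende, Gray and Santhanam~\cite{CRGS26}. Those authors combine the hardness of automating Resolution~\cite{AM20} with a lifting theorem~\cite{GGKS20}. They deduce that, under rETH, approximating the monotone circuit size of a list of labelled examples within an almost linear factor takes quasipolynomial time.

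\paragraph{Learning.}
The same distinction separates learning from random examples from learning with membership queries. To simulate random examples, a reduction only needs the target on the support of one distribution. To answer queries, it needs the target wherever the learner chooses to look.

For monotone concepts this makes a real difference, since a learner with queries can walk down from a positive example to a minterm. This is how monotone DNFs are learned in polynomial time~\cite{Val84,Ang88}. Queries can even overcome $\NP$-hardness: read-once formulas are $\NP$-hard to learn properly from examples~\cite{PV88}, but can be learned properly with queries~\cite{AHK93}. Proper learning with queries is known to be $\NP$-hard for DNFs~\cite{Fel09} and for decision trees~\cite{KST23}. For monotone circuits, hardness with queries follows from cryptographic assumptions~\cite{DLMSWW09}. To our knowledge, it was not known to follow from $\NP\ne\RP$, or even from rETH, when the hypothesis may be polynomially larger than the target.

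Without queries, \cite{CRGS26} shows that under rETH it takes time $n^{\Omega(\log n)}$ to learn monotone formulas of size $n$ by monotone circuits of size $n^{(\log n)^{1-\alpha}}$. Their target formula traces a path selected by a satisfying assignment. Its values away from the hard distribution depend on that assignment, so the reduction cannot answer queries. This leaves open whether queries make monotone circuits learnable. We show that they do not, unless $\NP=\RP$.

\subsection{Our Results}

\begin{theorem}[Informal]\label{thm:intro-learning}
Consider the task of learning monotone formulas with $n$ inputs and size $n$ from random examples and membership queries, where the learner may output any monotone circuit of accuracy $1/2+n^{-1/7}$.
\begin{enumerate}
\item The task cannot be solved in polynomial time unless $\NP=\RP$.
\item Under rETH it requires time $2^{2^{\Omega(\sqrt{\log n})}}$.
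\end{enumerate}
\end{theorem}

The formal statement is Theorem~\ref{thm:learning}. The assumption in the first item is necessary: if $\NP=\RP$, one can learn by finding a small formula consistent with a sample. The bound in the second item exceeds every quasipolynomial. For hypotheses of the size considered in~\cite{CRGS26}, we raise the lower bound under rETH from $n^{\Omega(\log n)}$ to $2^{n^{\Omega(1/\log\log n)}}$, while also allowing queries.

Learning stays hard when the learner is handed a monotone circuit for the target and is only asked to shrink it. This gives strong inapproximability for total functions.

\begin{theorem}\label{thm:intro-compression}
For every $\eps>0$ there is $\delta>0$ such that the following problem is $\NP$-hard under randomised polynomial-time many-one reductions. Given a monotone circuit $C$ of size $M$ and a sampler for a distribution $\cD$, distinguish between two cases:
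\begin{enumerate}
\item some monotone formula of size at most $M^{\eps}$ agrees with $C$ on \emph{every} input;
\item every monotone circuit $C'$ of size at most $M^{1-\eps}$ has $\Pr_{X\sim\cD}[C'(X)=C(X)]\le 1/2+M^{-\delta}$.
\end{enumerate}
\end{theorem}

The exponent of this gap is optimal, since $C$ itself has size $M$. The direction of the hardness also matters. When functions are given by circuits, $\mathsf{coNP}$-hardness is to be expected, because equivalence testing is $\mathsf{coNP}$-complete; see Applebaum and Nir~\cite{AN25} for strong results of this kind about secret sharing. Such results do not rule out learning, which only asks for accuracy on a distribution. In Theorem~\ref{thm:intro-compression}, a proposed small circuit can be tested by sampling, and the difficulty lies in finding one.

Our results have two limits. They concern hypotheses that are monotone circuits, and they do not cover functions given by truth tables (see Remark~\ref{rem:truth-table}).

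\subsection{Technical Overview}

\paragraph{Overall approach.}
Like~\cite{CRGS26}, we first reduce 3SAT to a gap problem about a simple object, and then lift that object to a monotone function. Our object is a vector space $V$ over $\F_3$ with subspaces $W_1,\dots,W_J$, built from a 3-CNF $\varphi$. Write $W_T=\sum_{j\in T}W_j$. The gap is as follows.
\begin{enumerate}
\item If $\varphi$ is satisfiable, there is a small set $H$ of linear functionals such that, for \emph{every} small $T$ and \emph{every} $g\notin W_T$, some $L\in H$ vanishes on $W_T$ but not at $g$.
\item If $\varphi$ is unsatisfiable, no nonzero functional vanishes on more than half of the $W_j$.
\end{enumerate}
The set $H$ depends on a satisfying assignment. The predicate $g\notin W_T$ that it decides does not, and Gaussian elimination evaluates it. This is what lets us work with total functions.

\paragraph{The lifted function.}
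The input consists of $w$ groups of $K$ slots, and each slot may hold an affine subspace $g+W_T$. The function asks whether one can choose a slot in every group so that the sum of the chosen affine subspaces misses $0$. A monotone circuit can try all $K^w$ choices. Given $H$, a monotone formula can instead try all $L\in H$ and, for each $L$, examine the groups separately.

In the unsatisfiable case we choose random points $p_1,\dots,p_w$ with sum $0$, and fill group $i$ with random affine subspaces through $p_i$. The function rejects such an input. A Fourier argument shows that, to a monotone DNF that reads one slot from each of $w-1$ groups, the slots look independent. The approximation method then gives a lower bound close to $K^{w}$.

\paragraph{The subspaces.}
We take $V$ to be the space of low-degree polynomials modulo the relations that hold on the solutions of an encoding of $\varphi$. The functionals in $H$ are evaluations at solutions. Each $W_j$ consists of the multiples of a product of $e$ random affine forms. An evaluation vanishes on $W_j$ with probability $1-(2/3)^e$. If there are no solutions, a rank argument shows that every nonzero functional is unlikely to vanish on $W_j$.

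The difficulty is that the first property must hold for all $T$ and $g$. Already for $T=\emptyset$, the reduction has to know every low-degree polynomial that vanishes on the solutions. For the original formula, these polynomials could spell out a solution. We therefore secret-share the assignment over $\F_2$ and check each clause with a Tseitin formula on a grid. Over $\F_3$, the low-degree relations of this encoding turn out to be the same for every satisfying assignment. To handle nonempty $T$, we add free variables that make any few of the affine forms independent.

\paragraph{Earlier ideas that we use.}
Hiding a witness from local tests by secret sharing is standard in cryptography; our encoding is in the spirit of private circuits~\cite{ISW03}. Feige and Kilian~\cite{FK98} used zero knowledge to obtain covering properties in a hardness reduction. Lemma~\ref{lem:rank} is a variant of the rounding of low-rank pseudo-moment matrices by Guruswami, Ren and Tang~\cite{GRT26}. Hair and Sahai~\cite{HS26} use a related rank gap against generic-group algorithms. Those rank gaps only require one rank-one point in the positive case, whereas we need evaluations to span the annihilator of every $W_T$. Our lower bound uses Razborov's approximation method~\cite{Raz85} with robust sunflowers~\cite{Ros14,CKR22}. Sunflower lemmas have been transferred to other non-product distributions before; see~\cite{CFMSY26} and its references.

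\section{Preliminaries}

\subsection{Basic Complexity}

Logarithms are to base $2$ unless marked otherwise. Monotone circuits have $\wedge$ and $\vee$ gates of fan-in two and may use constants. The \emph{size} of a circuit or formula is its number of nodes. Randomised algorithms and samplers may draw uniformly from sets $[k]$. Simulating these draws with random bits causes an exponentially small error, which we ignore. The hypothesis rETH states that, for some $\delta>0$, no bounded-error algorithm decides 3SAT on $N$ variables in time $2^{\delta N}$.

\subsection{Polynomials}

Throughout, $\F=\F_3$, and Boolean values are the elements $0,1\in\F$. Note that $(-1)^z=1+z$ for $z\in\bits$. We write $\F[x]_{\le D}$ for the space of formal polynomials of degree at most $D$.

A subspace $I\subseteq \F[x]_{\le D}$ is a \emph{$D$-ideal} if $\ell g\in I$ for every affine form $\ell$ and every $g\in I$ of degree less than $D$. It follows that $hg\in I$ whenever $g\in I$ and $\deg h+\deg g\le D$. This notion is invariant under invertible affine changes of variables.

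A monomial is \emph{reduced} if all its exponents are at most $2$. The reduced monomials form a basis of the functions $\F^k\to\F$. We also use the fact that distinct homomorphisms from a group to $\{1,-1\}\subseteq\F$ are linearly independent over $\F$.

\subsection{Robust Sunflowers}

A \emph{$q$-random set} contains each element of a finite ground set independently with probability $q$. We use the robust sunflower lemma in the following form.

\begin{lemma}[\cite{ALWZ21,Rao20,BCW21}]\label{lem:sunflower}
There is a constant $c_0\ge1$ with the following property. Let $q,\eta\in(0,1/2]$ and $r\ge1$, and let $\cF$ be a family of at least $(c_0\log(r/\eta)/q)^r$ sets of size $r$. Then there is a proper subset $\tau$ of a member of $\cF$ such that, with probability at least $1-\eta$, a $q$-random set contains $\sigma\setminus\tau$ for some $\sigma\in\cF$ with $\sigma\supseteq\tau$.
\end{lemma}

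\section{Subspace Systems}

This section reduces 3SAT to a gap problem about the following objects.

\begin{definition}
A \emph{subspace system} $\cW=(V;W_1,\dots,W_J)$ consists of a space $V=\F^\Delta$, with $\Delta\ge1$, and subspaces $W_j\subseteq V$ given by bases. For a set or tuple $T$ of indices, let $W_T=\sum_{j\in T}W_j$.
\begin{itemize}
\item A set $H$ of linear functionals on $V$ is a \emph{$t$-test set} if, for every $T$ with $|T|\le t$ and every $g\in V\setminus W_T$, some $L\in H$ has $L(W_T)=0$ and $L(g)\ne0$.
\item The system is \emph{mixing} if every nonzero linear functional on $V$ vanishes on $W_j$ for at most $J/2$ indices $j$.
\end{itemize}
\end{definition}

Fix a 3-CNF $\varphi$ with $N$ variables and at most $(2N)^3$ clauses, each with three literals.

\subsection{The Shared Encoding of $\varphi$}

Let $D\ge4$ be an integer and put $m=8D^2$.

\paragraph{The variables.}
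For each $i\in[N]$ there is a block of $m$ \emph{shares} $s_{i,1},\dots,s_{i,m}$. A Boolean vector $s$ is a \emph{sharing} of $\alpha\in\bits^N$ if its $i$th block has parity $\alpha_i$ for every $i$.

The negation of a literal is the parity of the shares in one block, with the first share possibly negated. Hence the indicator that a clause is falsified expands into the parity of $m^3$ conjunctions, each of three possibly negated shares. For each clause, take a new $m^2\times m^2$ grid graph and place these conjunctions on distinct vertices. The \emph{charge} $\mu_v(s)$ of a vertex $v$ is the conjunction placed there, or $0$ if there is none. We write it as a polynomial over $\F$ of degree at most $3$.

Let $\Gamma$ be the disjoint union of the grids. There is a variable $z_a$ for each edge $a$ of $\Gamma$. Write $x=(s,z)$ for the list of all variables, and $\nu=(ND)^{O(1)}$ for their number.

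\paragraph{The axioms.}
For a vertex set $U$, let $\partial U$ be the set of edges leaving $U$. For an edge set $B$, put
\[
\chi_B=\prod_{a\in B}(1+z_a),\qquad \theta_U=\prod_{v\in U}(1+\mu_v(s)).
\]
Both take values $\pm1$ on Boolean points. The \emph{axioms} are the polynomials $x_i^2-x_i$ and
\[
\psi_v=\chi_{\partial\{v\}}-\theta_{\{v\}}\qquad(v\text{ a vertex of }\Gamma).
\]
They have degree at most $4$. Their common zeros are the Boolean points at which the parity of the edges at each vertex equals its charge.

Each grid is connected. So, for a given Boolean $s$, a suitable $z$ exists exactly when every grid has even total charge, that is, when $s$ is a sharing of a satisfying assignment. The suitable $z$ then form a coset of the cycle space of $\Gamma$. For a satisfying assignment $\alpha$, let $Z_\alpha$ be the set of common zeros $(s,z)$ in which $s$ is a sharing of $\alpha$.

The next lemma says that the low-degree relations on $Z_\alpha$ do not depend on $\alpha$.

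\begin{lemma}\label{lem:ideal}
Given $\varphi$ and $D$, one can compute in time $(2^D\nu)^{O(D)}$ a $D$-ideal $I\subseteq\F[x]_{\le D}$ that contains the axioms and does not contain $1$. For every satisfying assignment $\alpha$ of $\varphi$, the space $I$ consists exactly of the polynomials of degree at most $D$ that vanish on $Z_\alpha$.
\end{lemma}

\begin{proof}
For edge sets $B,B'$ of size at most $D$, write $B\sim B'$ if $B\sd B'=\partial U$ for some $U$. This is an equivalence relation.

We claim that $U$ can be chosen with $|U|\le D^2$. Consider a grid that contains $c$ edges of the cut. Since $c\le 2D<m^2$, some row and some column contain no cut edge. Every such row meets every such column, so they all lie on one side of the cut. A vertex on the other side lies in a row with a cut edge and in a column with a cut edge, so there are at most $c^2/4$ such vertices. Choosing this other side in every grid proves the claim.

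Call this set $U(B,B')$. A set with empty boundary is a union of grids, and each grid has $m^4>3D^2$ vertices. Therefore $U(B,B')$ is the only set of size at most $D^2$ with boundary $B\sd B'$, and
\begin{equation}\label{eq:cocycle}
U(B,B')\sd U(B',B'')=U(B,B'').
\end{equation}

\emph{Definition of $I$.} As a function on Boolean points, each $g\in\F[x]_{\le D}$ is uniquely of the form $\sum_{|B|\le D}\chi_B\,g_B(s)$. Here $g_B$ is multilinear, and is zero or has degree at most $\deg g-|B|$. For $|B|\le D$, define the following function of Boolean $s$:
\[
g^B=\sum_{B'\sim B}\theta_{U(B,B')}\,g_{B'}.
\]
Let $I$ be the set of $g$ with $g^B=0$ for all $B$. Each $\theta_{U(B,B')}$ depends on at most $3D^2$ shares. So the linear map $g\mapsto(g^B)_B$, written in the basis of multilinear monomials, has $(2^D\nu)^{O(D)}$ nonzero entries. Its kernel $I$ can be computed in the stated time.

\emph{$I$ is a $D$-ideal.} By~\eqref{eq:cocycle}, $g^{B'}=\theta_{U(B,B')}g^B$ whenever $B\sim B'$. To test membership in $I$, it is thus enough to check one $B$ from each class in which $g$ has a nonzero coefficient. Let $g\in I$ have degree less than $D$. Multiplying $g$ by a share multiplies each $g^B$ by that share. Multiplying $g$ by $1+z_a$ moves each coefficient $g_B$, for $|B|<D$, to the set $B\sd\{a\}$. This preserves symmetric differences, so $((1+z_a)g)^{B\sd\{a\}}=g^B=0$. Hence $I$ is a $D$-ideal.

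The polynomials $x_i^2-x_i$ vanish on Boolean points and so lie in $I$. The two coefficients of $\psi_v$ belong to the class of $\emptyset$, and $\psi_v^{\emptyset}=\theta_{\{v\}}-\theta_{\{v\}}=0$. Thus $\psi_v\in I$. For $g=1$ we have $g^\emptyset=1$, so $1\notin I$.

\emph{Vanishing on $Z_\alpha$.} On $Z_\alpha$ we have $\chi_{\partial U}=\theta_U$ for every $U$. Hence $g=\sum_B\chi_B\,g^B$ on $Z_\alpha$, where $B$ runs over one representative of each class. In particular, every $g\in I$ vanishes on $Z_\alpha$.

Conversely, suppose that $g$ vanishes on $Z_\alpha$, and fix a sharing $s$ of $\alpha$. The orthogonal complement of the cycle space over $\F_2$ is the space of cuts. So inequivalent sets $B$ give distinct characters $\chi_B$ of the cycle space. These are linearly independent on the cycle space, and hence on each of its cosets. Therefore $g^B(s)=0$ for every $B$ and every sharing $s$ of $\alpha$.

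Now $g^B$ has degree at most $3D^2+D<m/2$. It is thus a combination of characters $\prod_{(i,k)\in A}(1+s_{i,k})$ with $|A|<m/2$. The sharings of $\alpha$ form a coset of the group of vectors with even weight in every block. The characters of $A$ and $A'$ agree on this group only if $A\sd A'$ is a union of blocks, which here forces $A=A'$. By linear independence again, $g^B=0$. So $g\in I$.
\end{proof}

\subsection{The System $\cW_{e,t}(\varphi)$}

Let $e\ge2$ and $t\ge1$ be integers. Put $D=3e+4$, and let $I$ be given by Lemma~\ref{lem:ideal}. Add $b$ new variables $r=(r_1,\dots,r_b)$, and set
\[
P_d=\F[x,r]_{\le d},\qquad J=4\dim P_D.
\]
Here $b$ is the least integer for which
\begin{equation}\label{eq:b}
b\ge t\,(e+\log_3(J+1))+6 .
\end{equation}
As $\log J=O(D\log(\nu+b))$, such a $b$ exists and $b=(Net)^{O(1)}$. Define
\[
\widehat I=\{g\in P_D:\ g(x,\rho)\in I\text{ for all }\rho\in\F^b\},\qquad V=P_D/\widehat I .
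\]
The space $\widehat I$ is a $D$-ideal that does not contain $1$. It contains the axioms, and it contains $u^3-u$ for every variable $u$.

For each $j\in[J]$, choose independent uniformly random affine forms $\ell_{j,1},\dots,\ell_{j,e}\in P_1$, and let $\pi_j$ be their product. Let $W_j$ be the image of $\pi_jP_{D-e}$ in $V$. After fixing a basis of $V$, this defines the system $\cW_{e,t}(\varphi)$.

\subsection{Main Theorem}

\begin{theorem}\label{thm:system}
The system $\cW_{e,t}(\varphi)$ has size $(2^eNt)^{O(e)}$ and can be constructed in time $(2^eNt)^{O(e)}$. With probability at least $0.99$ it has the following properties.
\begin{enumerate}
\item $W_T$ has codimension at least $t$ in $V$ whenever $|T|\le t$.
\item If $\varphi$ is satisfiable, there is a $t$-test set of size $(2^eNt)^{O(e)}\cdot\exp(2t(2/3)^e)$.
\item If $\varphi$ is unsatisfiable, the system is mixing.
\end{enumerate}
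\end{theorem}

The size and time bounds follow from the construction. For the three properties we need two lemmas. The first describes the quotient $V/W_T$.

Call $T\subseteq[J]$ \emph{independent} if the vectors of $r$-coefficients of the $e|T|$ forms $\ell_{j,i}$, for $j\in T$, are linearly independent. In that case, extend these forms by linear forms in $r$ to a list $y=(y_1,\dots,y_b)$ such that $(x,y)$ is an affine coordinate system. In these coordinates the $\pi_j$, for $j\in T$, are monomials in disjoint sets of variables.

Let $Y_T\subseteq\F^b$ be the set of values of $y$ at which all these $\pi_j$ vanish. It is a product of $|T|$ copies of $\{\rho\in\F^e:\rho_1\cdots\rho_e=0\}$ and $b-e|T|$ copies of $\F$. A monomial in $y$ is \emph{allowed} if it is reduced and is divisible by no $\pi_j$ with $j\in T$. The allowed monomials span the functions on $Y_T$. Their number is $(3^e-2^e)^{|T|}3^{b-e|T|}=|Y_T|$, so they form a basis. The same holds for any subproduct of $Y_T$.

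\begin{lemma}\label{lem:normal-form}
Let $T$ be independent, and let $\widehat W_T\subseteq P_D$ be the preimage of $W_T$. Every element of $P_D$ is congruent modulo $\widehat W_T$ to a polynomial $\sum_{\mon\text{ allowed}}\mon(y)\,g_\mon(x)$ of degree at most $D$. Such a polynomial lies in $\widehat W_T$ if and only if every $g_\mon$ lies in $I$.
\end{lemma}

\begin{proof}
We first show that $\widehat I$ is the smallest $D$-ideal in $P_D$ containing $I$ and all $r_i^3-r_i$. Given $g\in\widehat I$, subtract multiples of the $r_i^3-r_i$, of degree at most $D$, until all monomials in $r$ are reduced. The coefficient of each reduced monomial is then a linear combination of the polynomials $g(x,\rho)$, and so lies in $I$. Thus $g$ belongs to every such $D$-ideal.

In characteristic $3$, each $y_i^3-y_i$ is a linear combination of the $r_k^3-r_k$ and the $x_k^3-x_k$, and the latter lie in $I$. The same holds with $r$ and $y$ exchanged. So $\widehat I$ is also the smallest $D$-ideal containing $I$ and all $y_i^3-y_i$. Applying the previous paragraph in the coordinates $(x,y)$ gives
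\begin{equation}\label{eq:change}
\widehat I=\{g\in P_D:\ g|_{y=\rho}\in I\text{ for all }\rho\in\F^b\}.
\end{equation}

For the first claim, reduce modulo the $y_i^3-y_i$ and delete the monomials divisible by some $\pi_j$ with $j\in T$. For the second, if all $g_\mon$ lie in $I$, then the polynomial lies in $\widehat I\subseteq\widehat W_T$. Conversely, by~\eqref{eq:change}, substituting any $\rho\in Y_T$ for $y$ in an element of $\widehat W_T$ gives an element of $I$. The allowed monomials are a basis of the functions on $Y_T$, so each $g_\mon$ is a linear combination of these substitutions.
\end{proof}

The second lemma says that, in the unsatisfiable case, few affine forms annihilate a given functional.

\begin{lemma}\label{lem:rank}
Suppose that $\varphi$ is unsatisfiable and $2e+4\le d\le D$. Let $L$ be a nonzero linear functional on $P_d$ that vanishes on $\widehat I\cap P_d$. Then the subspace $A=\{\ell\in P_1: L(\ell P_{d-1})=0\}$ has codimension greater than $e$ in $P_1$.
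\end{lemma}

\begin{proof}
Suppose that the codimension is at most $e$. Let $S$ be a maximal set of variables that is linearly independent modulo $A$ and the constants. Then $|S|\le e$. Each variable $u$ is congruent modulo $A$ to an affine form $\tilde u$ in the variables of $S$, and we take $\tilde u=u$ for $u\in S$. For $g\in P_d$, let $\tilde g$ be the result of substituting $\tilde u$ for every $u$. Replacing the factors of each monomial one at a time shows that $L(g)=L(\tilde g)$.

For $c\in\F^S$, let $\delta_c=\prod_{u\in S}(1-(u-c_u)^2)$ be the indicator polynomial of $c$. It has degree at most $2e$. Reducing $\tilde g$ modulo the polynomials $u^3-u\in\widehat I$ does not change its value under $L$, and yields $\sum_c\tilde g(c)\delta_c$. Hence
\[
L(g)=\sum_{c\in\F^S}\tilde g(c)\,L(\delta_c)\qquad\text{for all }g\in P_d .
\]
Since $L\ne0$, some $c$ has $L(\delta_c)\ne0$. For every axiom $\psi$ we have $\delta_c\psi\in\widehat I\cap P_d$, and so
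\[
0=L(\delta_c\psi)=\tilde\psi(c)\,L(\delta_c).
\]
The point $(\tilde x_i(c))_i$ is therefore a common zero of the axioms. This is impossible when $\varphi$ is unsatisfiable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:system}]
A fixed $T$ with $|T|\le t$ fails to be independent with probability at most $3^{et-b}$. There are at most $(J+1)^t$ such sets. By~\eqref{eq:b}, all of them are independent except with probability $3^{-6}$. We show that the first two properties hold in this event.

\emph{Property 1.} The monomials $y_1,\dots,y_b$ are allowed, and $1\notin I$. By Lemma~\ref{lem:normal-form}, they are linearly independent modulo $\widehat W_T$. So the codimension is at least $b\ge t$.

\emph{Property 2.} Let $\alpha$ satisfy $\varphi$. By Lemma~\ref{lem:ideal}, there is a set $Z\subseteq Z_\alpha$ of at most $\dim P_D$ points such that every polynomial in $\F[x]_{\le D}\setminus I$ is nonzero somewhere on $Z$. For $\xi\in Z$ and $\rho\in\F^b$, evaluation at $x=\xi$, $r=\rho$ vanishes on $\widehat I$. It thus defines a functional $L_{\xi,\rho}$ on $V$.

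Fix $T$ with $|T|\le t$ and $g\in V\setminus W_T$. Write $g$ as $\sum_\mon\mon(y)g_\mon(x)$ modulo $\widehat W_T$, as in Lemma~\ref{lem:normal-form}. Some $g_\mon$ is outside $I$, so there is $\xi\in Z$ for which
\[
h(y)=\sum_\mon g_\mon(\xi)\,\mon(y)
\]
is a nonzero combination of allowed monomials. Fix $x=\xi$ and choose $r=\rho$ uniformly. Then $y$ is uniform in $\F^b$, and
\[
\Pr[y\in Y_T]\ge(1-(2/3)^e)^t\ge\exp(-2t(2/3)^e).
\]
When $y\in Y_T$, the functional $L_{\xi,\rho}$ vanishes on $W_T$ and takes the value $h(y)$ at $g$.

Let $\mon$ be a monomial of largest degree in $h$. It involves at most $D$ factors of the product $Y_T$. However we fix the coordinates in the other factors, the coefficient of $\mon$ is unchanged. So $h$ restricts to a nonzero function on a set of at most $3^{eD}$ points. Thus $L_{\xi,\rho}$ vanishes on $W_T$ but not at $g$ with probability at least
\[
\beta=3^{-eD}\exp(-2t(2/3)^e).
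\]
There are at most $(J+1)^t3^\Delta$ pairs $(T,g)$. By a union bound, some set $R\subseteq\F^b$ of size $O(\beta^{-1}(t\log J+\Delta))$ contains a suitable $\rho$ for every pair. Then $\{L_{\xi,\rho}:\xi\in Z,\ \rho\in R\}$ is a $t$-test set of the required size.

\emph{Property 3.} Let $\varphi$ be unsatisfiable. The space $V$ does not depend on the random forms. Fix a nonzero functional on $V$, view it as a functional $L_0$ on $P_D$, and fix $j\in[J]$. For $i=1,\dots,e$, define $L_i$ on $P_{D-i}$ by $L_i(h)=L_{i-1}(\ell_{j,i}h)$. Since $\widehat I$ is a $D$-ideal, $L_i$ vanishes on $\widehat I\cap P_{D-i}$.

By Lemma~\ref{lem:rank}, if $L_{i-1}\ne0$, then $L_i=0$ with probability at most $3^{-e-1}$ over $\ell_{j,i}$. Our functional vanishes on $W_j$ exactly when $L_e=0$. This has probability at most $e3^{-e-1}\le1/9$, independently for different $j$. It therefore happens for more than $J/2$ indices with probability at most $2^J9^{-J/2}=(2/3)^J$. There are at most $3^{J/4}$ functionals, so the system fails to be mixing with probability at most $(16/27)^{J/4}$.

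Finally, $J/4\ge m\ge 800$, and so $3^{-6}+(16/27)^{J/4}<0.01$.
\end{proof}

\section{Lifting Subspace Systems to Total Functions}

Fix a subspace system $\cW$ and integers $w\ge3$ and $K\ge2$. Put
\[
\kappa=\lceil10w\log K\rceil,\qquad t=w\kappa,\qquad \lambda=4c_0w\log K,\qquad Q=w\kappa J\Delta .
\]
A \emph{view} is a pair $(T,g)$ in $\Omega=[J]^\kappa\times V$. We think of it as the affine subspace $g+W_T$.

\begin{definition}\label{def:function}
The input bits of the function $f=f_{\cW,w,K}$ are arranged in $w$ \emph{groups} of $K$ \emph{slots}. Each slot has $\kappa$ \emph{index fields} of $J$ bits and $\Delta$ \emph{coordinate fields} of $3$ bits. A slot is \emph{full} if each of its fields contains exactly one $1$. The positions of these ones then specify a view. An input has a \emph{conflict} if some field contains at least two ones.

The function $f$ accepts an input if and only if it has a conflict, or one can choose a full slot in each group $i\in[w]$, with view $(T_i,g_i)$, such that
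\begin{equation}\label{eq:accept}
g_1+\dots+g_w\notin W_{T_1}+\dots+W_{T_w}.
\end{equation}
\end{definition}

The function is monotone, because changing zeros to ones either creates a conflict or leaves every full slot as it was. We use two distributions on inputs without conflicts.

\begin{definition}
For $p\in V$, let $\cE_p$ be the distribution of the view $(T,p+v)$, where $T$ is uniform in $[J]^\kappa$ and $v$ is uniform in $W_T$.
\begin{itemize}
\item To sample $\cD_1$, independently for each group write a uniform view into a uniformly chosen slot. Set all other bits to $0$.
\item To sample $\cD_0$, choose $p_1,\dots,p_w\in V$ uniformly subject to $p_1+\dots+p_w=0$. Fill the slots of group $i$ with independent samples from $\cE_{p_i}$.
\end{itemize}
\end{definition}

Every sample of $\cD_0$ is rejected by $f$. If $W_T$ has codimension at least $t$ whenever $|T|\le t$, then a sample of $\cD_1$ is accepted with probability at least $1-3^{-t}$.

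\begin{theorem}\label{thm:lifting}
The function $f$ has the following properties.
\begin{enumerate}
\item It has a monotone circuit of size $K^wQ^{O(1)}$, which can be constructed in time polynomial in this bound.
\item If $\cW$ has a $t$-test set $H$, then $f$ has a monotone formula of size $|H|\cdot K\cdot Q^{O(1)}$.
\item If $\cW$ is mixing, then every monotone circuit $C$ of size at most $(K/(4\lambda))^{w-1}$ satisfies
\[
\Pr_{X\sim\cD_1}[C(X)=1]+\Pr_{Y\sim\cD_0}[C(Y)=0]\le1+\frac{4w\lambda}{K}.
\]
\end{enumerate}
\end{theorem}

\subsection{The Upper Bounds}

\begin{proof}[Proof of items 1 and 2 of Theorem~\ref{thm:lifting}]
A monotone DNF of size $KQ^{O(1)}$ detects conflicts. We take the disjunction with this DNF at the end, so we only need to be correct on inputs without conflicts.

For item 1, consider each of the $K^w$ ways of choosing one slot per group. Gaussian elimination gives a Boolean circuit of size $Q^{O(1)}$ that decides~\eqref{eq:accept} when these slots are full. Push its negations to the inputs, and replace each negated bit by the disjunction of the other bits of its field. Take the conjunction of the result with the test that every field of the chosen slots contains a $1$. The disjunction of these $K^w$ monotone circuits computes $f$.

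For item 2, call a triple of monotone formulas $(A_c)_{c\in\F}$ a \emph{signal}. The \emph{sum} of signals $A^1,\dots,A^k$ is the signal whose $c$th component computes
\[
\bigvee_{c_1+\dots+c_k=c}\ \bigwedge_{i\in[k]}A^i_{c_i}.
\]
Splitting the list in half recursively expresses each component as a monotone formula with at most $6^{\lceil\log k\rceil}\le6k^3$ occurrences of the $A^i_{c}$.

Fix $L\in H$, with coefficients $L_1,\dots,L_\Delta$. Give the $i$th coordinate field of a slot the signal whose $c$th component is the disjunction of its bits $\gamma\in\F$ with $L_i\gamma=c$. Sum these $\Delta$ signals. Then take the conjunction of each component with the test that every index field has a $1$ in some position $j$ with $L(W_j)=0$. The $c$th component of the result is true exactly when the slot is full and its view $(T,g)$ has $L(W_T)=0$ and $L(g)=c$.

Take componentwise disjunctions over the $K$ slots of each group, sum over the $w$ groups, and accept if component $1$ or $2$ is true. This formula has size $KQ^{O(1)}$. It accepts exactly when, for some choice of full slots, $L$ vanishes on the right side of~\eqref{eq:accept} but not on the left side. The right side involves at most $t$ indices, and $H$ is a $t$-test set. So the disjunction of these formulas over $L\in H$ computes $f$.
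\end{proof}

\subsection{The Lower Bound}

Assume that $\cW$ is mixing. We first show that a fixed set of views has nearly its uniform measure under $\cE_p$, for most $p$.

\begin{lemma}\label{lem:sampler}
For every $R\subseteq\Omega$, we have $\E_{p\in V}\bigl|\cE_p(R)-|R|/|\Omega|\bigr|\le K^{-5w}$.
\end{lemma}

\begin{proof}
Let $R_T\colon V\to\bits$ be the indicator of $\{g:(T,g)\in R\}$. Write $R_T(g)=\sum_L\widehat R_T(L)\,\omega^{L(g)}$, where $\omega$ is a primitive complex cube root of unity and $L$ runs over the linear functionals on $V$. Averaging over $W_T$ removes all characters except those with $L(W_T)=0$. Thus
\[
\cE_p(R)=\sum_L\omega^{L(p)}\,\E_T\bigl[\mathbf 1_{L(W_T)=0}\,\widehat R_T(L)\bigr].
\]
The term $L=0$ equals $|R|/|\Omega|$. For $L\ne0$, mixing gives $\Pr_T[L(W_T)=0]\le2^{-\kappa}$. By Parseval's identity and the Cauchy--Schwarz inequality, the variance of $\cE_p(R)$ over $p$ is at most
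\[
2^{-\kappa}\sum_L\E_T|\widehat R_T(L)|^2\le2^{-\kappa}\le K^{-10w}.\qedhere
\]
\end{proof}

An \emph{atom} is a triple $(i,k,u)\in[w]\times[K]\times\Omega$, which states that slot $k$ of group $i$ holds the view $u$. We identify samples of $\cD_0$ and $\cD_1$ with their sets of atoms. A \emph{term} is a set of atoms with at most one atom in each group. Its \emph{type} is the set of groups that it meets, and it is \emph{short} if it has fewer than $w$ atoms. Let $\eta=K^{-3w}$.

\begin{lemma}\label{lem:pluck}
Let $\cF$ be a family of short terms of the same type $G$, all containing a term $\tau_0$. Suppose that $r=|G|-|\tau_0|\ge1$ and $|\cF|\ge(\lambda|\Omega|)^r$. Then there is a proper subset $\tau$ of a member of $\cF$ such that
\[
\Pr_{Y\sim\cD_0}[Y\supseteq\tau\text{ and $Y$ contains no member of }\cF]\le2\eta\Pr_{Y\sim\cD_0}[Y\supseteq\tau].
\]
\end{lemma}

\begin{proof}
Let $q=1/|\Omega|$, and note that $\lambda\ge c_0\log(r/\eta)$. Apply Lemma~\ref{lem:sunflower} to $\{\sigma\setminus\tau_0:\sigma\in\cF\}$, and let $\tau$ be the union of $\tau_0$ and the set obtained. Put $\cG=\{\sigma\setminus\tau:\tau\subseteq\sigma\in\cF\}$. All members of $\cG$ have the same type $G'\subseteq G$. A $q$-random set of atoms contains none of them with probability at most $\eta$.

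Since $|G|<w$, the points $p_i$ with $i\in G$ are independent and uniform. The groups of $Y$ indexed by $G$ are therefore independent. In particular, conditioning on $Y\supseteq\tau$ does not affect the groups in $G'$.

Starting from a $q$-random set, replace the groups in $G'$ by groups of $Y$, one at a time. Consider the step for group $i$, and fix all other groups. There are sets $R_1,\dots,R_K\subseteq\Omega$ such that no member of $\cG$ is present exactly when no atom $(i,k,u)$ with $u\in R_k$ is present. Before the replacement, this has probability $\prod_k(1-q)^{|R_k|}$. After it, by Lemma~\ref{lem:sampler}, the probability is
\[
\E_p\prod_{k}\bigl(1-\cE_p(R_k)\bigr)\le\prod_k\bigl(1-q|R_k|\bigr)+K^{1-5w}\le\prod_k(1-q)^{|R_k|}+K^{1-5w}.
\]
Summing over the steps, $Y$ contains no member of $\cG$ with probability at most $\eta+wK^{1-5w}\le2\eta$.
\end{proof}

A family of terms \emph{accepts} a set of atoms if one of its members is contained in that set. A family of short terms is \emph{sparse} if, for every type $G$ and every term $\tau_0$ whose type is contained in $G$, at most $(\lambda|\Omega|)^{|G|-|\tau_0|}$ of its members of type $G$ contain $\tau_0$.

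\begin{lemma}\label{lem:closure}
For every family $\cA$ of short terms there is a sparse family $\cA^*$ that accepts everything $\cA$ accepts, and satisfies
\[
\Pr_{Y\sim\cD_0}[\cA^*\text{ accepts $Y$ and $\cA$ does not}]\le2K^{-w}.
\]
\end{lemma}

\begin{proof}
Delete all members that are not minimal under inclusion. If the family is not sparse, apply Lemma~\ref{lem:pluck} to a subfamily that violates sparseness, add the resulting term $\tau$, and repeat.

Each added $\tau$ is a proper subset of a minimal member, so the family did not accept $\tau$ before, and it always accepts $\tau$ afterwards. Hence no term is added twice, and the process stops. A sample $Y$ contains exactly $(K+1)^w$ terms. So the total probability of the newly accepted $Y$ is at most
\[
2\eta\sum_\tau\Pr[Y\supseteq\tau]\le2\eta(K+1)^w\le2K^{-w}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of item 3 of Theorem~\ref{thm:lifting}]
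We may assume that $w\lambda\le K$, as the claim is trivial otherwise. Going through $C$ from the inputs to the output, we give each node an \emph{approximator} $\cA^*$, where $\cA$ is the following family of short terms.
\begin{itemize}
\item For the constants $0$ and $1$, take $\emptyset$ and $\{\emptyset\}$, respectively.
\item For an input bit, take all one-atom terms whose atom sets that bit to $1$.
\item For an $\vee$ gate, take the union of the approximators $\cA_1,\cA_2$ of its inputs.
\item For an $\wedge$ gate, take all unions $\sigma_1\cup\sigma_2$ with $\sigma_1\in\cA_1$ and $\sigma_2\in\cA_2$ that are short terms.
\end{itemize}
Let $\cA_C$ be the approximator of the output, and let $|C|$ denote the size of $C$.

Suppose that $\cA_C$ accepts a sample $Y$ of $\cD_0$ while $C(Y)=0$. Then at some node $\cA^*$ accepts $Y$ and $\cA$ does not. By Lemma~\ref{lem:closure},
\begin{equation}\label{eq:neg}
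\Pr_{Y\sim\cD_0}[\cA_C\text{ accepts $Y$ and }C(Y)=0]\le2|C|K^{-w}\le2/K.
\end{equation}

A sample $X$ of $\cD_1$ is a uniformly random term with $w$ atoms. It contains a given term $\sigma$ with probability $(K|\Omega|)^{-|\sigma|}$. Suppose that $C(X)=1$ while $\cA_C$ does not accept $X$. Then at some $\wedge$ gate there are $\sigma_1\in\cA_1$ and $\sigma_2\in\cA_2$, both contained in $X$, whose union is not short. This means that $\sigma_1\cup\sigma_2=X$.

We count the terms $X$ of this form at a fixed gate. There are at most $4^w$ choices for the types $G_1,G_2$ of $\sigma_1,\sigma_2$, and they satisfy $G_1\cup G_2=[w]$. By sparseness, there are at most $(\lambda|\Omega|)^{|G_1|}$ choices for $\sigma_1$. This choice fixes the atoms of $\sigma_2$ in the groups $G_1\cap G_2$, which leaves at most $(\lambda|\Omega|)^{|G_2\setminus G_1|}$ choices for $\sigma_2$. The count is therefore at most $(4\lambda|\Omega|)^w$, and
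\begin{equation}\label{eq:pos}
\Pr_{X\sim\cD_1}[C(X)=1\text{ and $\cA_C$ does not accept }X]\le|C|\,(4\lambda/K)^w\le4\lambda/K.
\end{equation}

If $\emptyset\in\cA_C$, then $\cA_C$ accepts everything, and~\eqref{eq:neg} gives $\Pr[C(Y)=0]\le2/K$. Otherwise, by sparseness, $\cA_C$ accepts $X$ with probability at most
\[
\sum_{r\ge1}\binom wr(\lambda/K)^r\le2w\lambda/K .
\]
Then~\eqref{eq:pos} gives $\Pr[C(X)=1]\le(2w+4)\lambda/K$. In either case, one of the two probabilities in the statement is at most $4w\lambda/K$.
\end{proof}

\section{Lower Bounds for Compression and Learning}

\subsection{The Reduction from 3SAT}

We now combine Theorems~\ref{thm:system} and~\ref{thm:lifting}. The parameter $w$ sets the exponent of the gap, while the dimension grows only as $N^{O(\log w)}$.

\begin{theorem}\label{thm:reduction}
There is a randomised algorithm that receives a 3-CNF $\varphi$ on $N$ variables, for $N$ large enough, and an integer $w$ with $3\le w\le N$. It fixes $K=N^{\Theta(\log w)}$ and $n=K^3$, and runs in time $n^{O(w)}$. It outputs a monotone circuit of size at most $K^{w+1}$, computing a function $f\colon\bits^n\to\bits$, and a sampler of size $n^{O(1)}$ for a distribution $\cD$ on $\bits^n$. With probability at least $0.99$, the following hold.
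\begin{enumerate}
\item If $\varphi$ is satisfiable, then $f$ has a monotone formula of size at most $n$.
\item If $\varphi$ is unsatisfiable, then $\Pr_{X\sim\cD}[C(X)=f(X)]\le1/2+n^{-1/6}$ for every monotone circuit $C$ of size at most
\[
\left(\frac{K}{16c_0w\log K}\right)^{w-1}.
\]
This quantity is at least $n^{w/6}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $e$ be the least integer with $(3/2)^e\ge40w^2$, so that $e=\Theta(\log w)$. Let $K=N^{c_1e}$, for an integer constant $c_1\ge16$ fixed below. Define $\kappa$, $t$ and $\lambda$ as in the previous section. Then $t\le11w^2\log K$, and hence
\[
\exp(2t(2/3)^e)\le\exp(0.55\log K)\le K.
\]
Let $\cW=\cW_{e,t}(\varphi)$, let $f=f_{\cW,w,K}$, and let $\cD=(\cD_0+\cD_1)/2$.

Once $N$ is large in terms of $c_1$, we have $t\le N^3$ and $2^e\le N^4$. The factors $(2^eNt)^{O(e)}$ in Theorem~\ref{thm:system} and $Q^{O(1)}$ in Theorem~\ref{thm:lifting} are then $N^{O(e)}$, with constants that do not depend on $c_1$. Choose $c_1$ so that the product of these factors is at most $K$. Then $f$ has at most $K^2$ inputs, which we pad to $n$ with dummy variables. Item 1 of Theorem~\ref{thm:lifting} gives the circuit of size $K^{w+1}$.

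Suppose that $\cW$ has the properties in Theorem~\ref{thm:system}. If $\varphi$ is satisfiable, item 2 of Theorem~\ref{thm:lifting} gives a monotone formula of size at most $K\cdot\exp(2t(2/3)^e)\cdot K\le n$. If $\varphi$ is unsatisfiable, item 3 of that theorem bounds the agreement of $C$ with $f$ by
\[
\frac12+\frac{2w\lambda}{K}+3^{-t}\le\frac12+K^{-1/2}=\frac12+n^{-1/6}.
\]
Finally, $16c_0w\log K\le K^{1/4}$ and $w\ge3$. So the size bound is at least $K^{3(w-1)/4}\ge K^{w/2}=n^{w/6}$.
\end{proof}

\subsection{NP-Hardness of Compressing Monotone Circuits}

\begin{proof}[Proof of Theorem~\ref{thm:intro-compression}]
Apply Theorem~\ref{thm:reduction} with a constant $w\ge3$ such that $3/(w+1)\le\eps$. The reduction runs in polynomial time. Pad its circuit to size $M=K^{w+1}$. In the satisfiable case, the formula has size at most $K^3\le M^\eps$. In the unsatisfiable case, for large $N$, the lower bound covers all sizes up to $K^{w-2}\ge M^{1-\eps}$. The advantage is at most $K^{-1/2}=M^{-\delta}$, where $\delta=1/(2w+2)$.
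\end{proof}

\begin{remark}\label{rem:truth-table}
This reduction gives no hardness for functions presented as truth tables. The function $f$ has more than $3\Delta$ inputs, and mixing can be tested by listing the $3^\Delta$ functionals on $V$.
\end{remark}

\subsection{Hardness of Learning with Queries}

\begin{definition}
Let $T,S\colon\mathbb N\to\mathbb N$ be time-constructible. A \emph{$(T,S)$-learner} is a randomised algorithm with the following guarantee for all large $n$. Let $f\colon\bits^n\to\bits$ have a monotone formula of size at most $n$, and let $\cD$ be any distribution on $\bits^n$. The algorithm receives examples $(X,f(X))$ with $X\sim\cD$, and may ask for the value of $f$ on inputs of its choice. It runs in time $T(n)$. With probability at least $2/3$, it outputs a monotone circuit $C$ of size at most $S(n)$ such that
\[
\Pr_{X\sim\cD}[C(X)=f(X)]\ge1/2+n^{-1/7}.
\]
\end{definition}

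Taking $S=T$ places no restriction on the size of the hypothesis.

\begin{lemma}\label{lem:learner-to-sat}
Suppose that a $(T,S)$-learner exists. Let $w=w(N)\in[3,N]$ be computable in time $N^{O(1)}$, and let $n=N^{\Theta(\log w)}$ be as in Theorem~\ref{thm:reduction}. If $S(n)\le n^{w/6}$ for all large $N$, then 3SAT on $N$ variables has a bounded-error algorithm that runs in time $(T(n)\,n^{w})^{O(1)}$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:reduction} to the given formula $\varphi$. Run the learner for $T(n)$ steps, using the sampler to draw examples, and the circuit for $f$ to label them and to answer queries. Reject unless the learner outputs a monotone circuit $C$ of size at most $S(n)$. Otherwise draw $n$ fresh samples, and accept if $C$ agrees with $f$ on at least a $1/2+n^{-1/7}/2$ fraction of them.

By Hoeffding's inequality, this fraction is within $n^{-1/7}/4$ of the true agreement with probability $1-o(1)$. If $\varphi$ is satisfiable, then with probability at least $0.99$ the function $f$ is a legal target, so we accept with probability at least $0.66-o(1)$. If $\varphi$ is unsatisfiable, then with probability at least $0.99$ every possible $C$ has agreement at most $1/2+n^{-1/6}$, so we accept with probability at most $0.01+o(1)$.
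\end{proof}

\begin{theorem}\label{thm:learning}
The following statements hold.
\begin{enumerate}
\item If a $(T,T)$-learner exists with $T(n)=n^{O(1)}$, then $\NP=\RP$. If one exists with $T(n)=2^{(\log n)^{O(1)}}$, then $\NP$ has bounded-error quasipolynomial-time algorithms.
\item Under rETH, there is $\delta>0$ such that no $(T,T)$-learner exists with $T(n)=2^{2^{\delta\sqrt{\log n}}}$.
\item Under rETH, for every $c\ge1$ there is $\delta>0$ such that no $(T,S)$-learner exists with
\[
T(n)=2^{n^\delta},\ S(n)=n^c,\qquad\text{or with}\qquad T(n)=2^{n^{\delta/\log\log n}},\ S(n)=n^{(\log n)^c}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:learner-to-sat} with three choices of $w$.

If $S(n)\le n^c$ with $c\ge1$, take $w=\lceil6c\rceil$. Then $n=N^{O(1)}$. A polynomial $T$ gives $\NP\subseteq\mathsf{BPP}$, and hence $\NP=\RP$ by the self-reducibility of 3SAT. For small $\delta$ we have $2^{n^\delta}\le2^{\sqrt N}$, so this choice of $T$ contradicts rETH.

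If $S(n)\le n^{(\log n)^c}$, take $w=\lceil(\log N)^{c+1}\rceil$. Then $\log n=\Theta(\log N\log\log N)$, so $S(n)\le n^{w/6}$ for large $N$, and $n^{w}$ is quasipolynomial in $N$. A quasipolynomial $T$ gives a quasipolynomial-time algorithm for 3SAT. For small $\delta$ we have $2^{n^{\delta/\log\log n}}\le2^{\sqrt N}$, so this choice of $T$ contradicts rETH. This proves items 1 and 3.

For item 2, take $w=\lfloor\sqrt N\rfloor$. Then $\log n=\Theta(\log^2N)$. For small $\delta$ we have $T(n)\le2^{\sqrt N}\le n^{w/6}$. So 3SAT can be solved in time $2^{O(\sqrt N\log^2N)}$, which contradicts rETH.
\end{proof}

\begin{remark}
Equivalence queries can be simulated by sampling~\cite{Ang88}. Theorem~\ref{thm:learning} therefore also applies to exact learning from membership and equivalence queries, provided that the final hypothesis is a monotone circuit.

Item 2 also covers the junta regime of~\cite{CRGS26}, by padding with dummy variables. Under rETH, learning monotone formulas of size $(\log n)^{O(\log\log n)}$ on $n$ variables by monotone circuits, to constant error, requires time $n^{\Omega(\log n)}$ even with queries. The bound in~\cite{CRGS26} is $n^{\Omega(\log\log n)}$, without queries.
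\end{remark}

\end{document}
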